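# Each Layer Costs a Logarithm in the Approximate Rank of Norm-Bounded Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with bounded weights can be learned under every input distribution by regression on a fixed set of features. The number of features needed for uniform accuracy $\epsilon$ is their approximate rank. For $L$ hidden layers, the known constructions have an exponent of order $\epsilon^{-L}$, while the known lower bounds have order $\epsilon^{-1}$. We close this gap: on the cube $[-1,1]^d$, for $d$ polynomially large in $1/\epsilon$, networks with Lipschitz activations have approximate rank $d^{\Theta(\epsilon^{-1}\log^{L-1}(1/\epsilon))}$ for every fixed $L$. On the Euclidean ball, the same construction gives an agnostic learning algorithm for ReLU networks of any fixed depth in time $d\cdot2^{\tilde O(1/\epsilon)}$. For one hidden ReLU layer, we find the optimal constant in the exponent over all feature maps. Finally, we show that the rank on the ball is polynomial, for all fixed depths and weight bounds, exactly when the activation is real-analytic.

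## 1 Introduction

How well a neural network can be replaced by a linear model is a basic question for the theory of learning with such networks. Bounds on the weights control the sample complexity regardless of the width (Bartlett, 1998; Golowich et al., 2018), but do not make training tractable. The standard way to obtain an algorithm with no assumption on the data is to choose one feature space that approximates every network uniformly, and to solve a convex problem in it (Shalev-Shwartz et al., 2011; Zhang et al., 2016; Goel et al., 2017).

The known guarantees for this method deteriorate quickly with depth. A ReLU needs a polynomial of degree about $1/\epsilon$, and substituting such polynomials into $L$ layers multiplies the degrees. In this way Goel et al. (2017, Section 4.2) obtain a running time exponential in $\epsilon^{-L}$ for ReLU networks, and exponential in $\log^L(1/\epsilon)$ for sigmoid networks. To our knowledge, it has remained open whether any choice of features avoids this growth. This paper answers that question.

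We show that the degree needed for $L$ Lipschitz layers has order exactly $\epsilon^{-1}\log^{L-1}(1/\epsilon)$, and that no features do better than polynomials on the cube, up to a constant in the exponent. The power of $1/\epsilon$ thus does not depend on depth, although each layer does add a logarithm. We then turn to the Euclidean ball. There we give a faster learning algorithm for deep ReLU networks, the exact exponential rate for shallow ones, and a characterization of the activations that allow polynomially many features.

**Related work.** The closest results are those of Goel et al. (2017) described above. Zhang et al. (2016) obtain polynomial time at fixed depth for certain entire activations, which excludes the logistic function and $\tanh$. Goel & Klivans (2017; 2019) improve the bounds under eigenvalue decay, or for two nonlinear layers with a well-specified conditional mean. Layerwise substitution is also used for random networks by Daniely et al. (2023).

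Yehudai & Shamir (2019) and Kamath et al. (2020) prove exponential lower bounds for a ReLU under Gaussian inputs. Approximation in fixed dimension is studied by Bach (2017) and Siegel & Xu (2024), and Gopalan et al. (2024) determine the approximate rank of univariate ReLUs up to logarithms. Udell & Townsend (2019) and Budzinskiy (2025) give sufficient conditions for small entrywise rank under analyticity assumptions. For one hidden layer, an exponent of order $1/\epsilon$ with an unspecified constant follows from existing methods (Sherstov, 2011; Daniely et al., 2014).

Our upper bound uses a telescoping over accuracies, as in multilevel Monte Carlo (Giles, 2008) and its quantum version for nested expectations (Blanchet et al., 2025). Our lower bound uses alternating sums of Riesz products, which appear in work on $L^1$ non-inequalities (Latała, 2014; Kazaniecki & Wojciechowski, 2014). Other techniques are credited where they are used.

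## 2 Review of Approximation with Fixed Features

This section defines the networks and the two measures of complexity that we study.

### 2.1 Norm-bounded networks

The input domain $\mathcal X$ is either the *cube* $[-1,1]^d$, with $\|w\|=\|w\|_1$, or the Euclidean unit *ball*, with $\|w\|=\|w\|_2$. Let $\mathcal F_0$ be the set of functions $w^\top x+b$ with $\|w\|+|b|\le1$. The class of networks with $L$ hidden layers is
$$
\mathcal F_L=\Big\{b+\sum_j a_j\,\sigma_j\circ g_j\ :\ |b|+\sum_j|a_j|\le1,\ g_j\in\mathcal F_{L-1}\Big\},
$$
where the sums have any finite length and each $\sigma_j:[-1,1]\to[-1,1]$ is 1-Lipschitz. These functions are bounded by 1, and on the ball they are 1-Lipschitz.

We write $\mathcal R_L$ for the subclass in which every activation is the ReLU $\max(0,t)$. Since the ReLU is idempotent, $\mathcal R_1\subset\mathcal R_L$. We write $\mathcal N_\sigma$ for the class of single neurons $\sigma(w^\top x)$ with $\|w\|\le1$.

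### 2.2 Approximate rank and kernels

**Two measures of complexity.** Throughout, "within $\epsilon$" refers to the uniform norm on $\mathcal X$. The *approximate rank* $\operatorname{rk}_\epsilon(\mathcal F)$ is the least dimension of a linear space that has an element within $\epsilon$ of each $f\in\mathcal F$.

The *kernel norm* $\gamma_\epsilon(\mathcal F)$ is the infimum of the numbers $N$ with the following property: for some map $\varphi$ from $\mathcal X$ to the unit ball of a Hilbert space, each $f\in\mathcal F$ is within $\epsilon$ of a function $\langle u,\varphi(\cdot)\rangle$ with $\|u\|\le N$. Lemma 7 compares the two quantities.

Uniform approximation is the relevant notion when the input distribution is unknown. By the minimax theorem, a ball of a reproducing kernel Hilbert space (RKHS) achieves mean absolute error $\epsilon$ under every finitely supported distribution only if it achieves uniform error $\epsilon$.

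**Power series.** On the ball, write $g(x)=\sum_k\langle T_k,x^{\otimes k}\rangle$ with symmetric tensors $T_k$, and set $\|g\|_A=\sum_k\|T_k\|_F$. On the cube, write $g(x)=\sum_\alpha g_\alpha x^\alpha$, and set $\|g\|_A=\sum_\alpha e^{|\alpha|}|g_\alpha|$. Complex coefficients are allowed. In both cases
$$
\|gh\|_A\le\|g\|_A\|h\|_A,\qquad \|g\|_\infty\le\|g\|_A,\qquad \|\operatorname{Re}g\|_A\le\|g\|_A .
$$
Functions in $\mathcal F_0$ have norm at most 1 on the ball and at most $e$ on the cube.

On the ball we use the kernel $\kappa(x^\top y)$ with
$$
\kappa(u)=1-\tfrac12\sqrt{1-u}=\sum_{k\ge0}\kappa_ku^k,\qquad \kappa_k\ge c(k+1)^{-3/2},\qquad\kappa(1)=1, \tag{1}
$$
and denote its RKHS by $\mathcal H$. Constants $c,C$ may change from line to line.

## 3 Main Result and Applications to Learning

We first state the result on the cube, where we determine the effect of depth up to constants. We then consider ReLU networks on the ball, and finally smooth activations. Set
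$$
D_L(\epsilon)=\epsilon^{-1}\log^{L-1}(1/\epsilon).
$$

### 3.1 The main theorem

**Theorem 1 (Approximate rank at every depth).** *Let $\mathcal X$ be the cube and $L\ge1$. There are $c_L,C_L,\epsilon_L>0$ such that the following holds for $\epsilon\le\epsilon_L$.*

- *Every $f\in\mathcal F_L$ is within $\epsilon$ of a polynomial of degree at most $C_LD_L(\epsilon)$.*
- *If $d\ge\epsilon^{-5L}$, then*
$$
d^{\,c_LD_L(\epsilon)}\le\operatorname{rk}_\epsilon(\mathcal F_L)\le d^{\,C_LD_L(\epsilon)},
\qquad
d^{\,c_L/\epsilon}\le\operatorname{rk}_\epsilon(\mathcal R_L)\le d^{\,C_LD_L(\epsilon)} .
$$

The proof is in Appendix B. For the upper bound, we write the input of a neuron as a sum of increments, the $j$-th of size about $2^{-j}$ and degree about $2^j$. The activation needs degree only about $2^{-j}/\epsilon$ in the $j$-th increment. Each of the $\log(1/\epsilon)$ increments therefore contributes about $1/\epsilon$ to the total degree.

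The lower bound shows that these contributions do add up. We construct a curve of input distributions along which the mean of any polynomial of degree $D$ has frequency at most $D$. Along the same curve, the activations of a suitable network move faster by a factor $\log(1/\epsilon)$ at each layer.

### 3.2 ReLU networks on the ball

On the ball, the dimension no longer appears in the base of the exponential.

**Theorem 2 (Deep networks).** *Let $\mathcal X$ be the ball, $\epsilon\le1/2$ and $E=\min\{C_LD_L(\epsilon),\,C\epsilon^{-2}\}$, where $C$ is an absolute constant. Every $f\in\mathcal F_L$ is within $\epsilon$ of a function of $\mathcal H$-norm at most $e^E$, and $\operatorname{rk}_\epsilon(\mathcal F_L)\le d\,e^{E}$.*

For one hidden ReLU layer we can identify the leading constant. It involves Bernstein's constant $\beta=0.28016\ldots$, defined in Appendix A.

**Theorem 3 (Exact rate for the ReLU).** *Let $\mathcal X$ be the ball, and let $\mathcal F$ be $\mathcal R_1$ or $\mathcal N_{\mathrm{ReLU}}$. As $\epsilon\to0$ with $\epsilon d\to\infty$ and $\epsilon\log d\to0$,*
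$$
\log\gamma_\epsilon(\mathcal F)\sim\frac{\pi\beta}{8\epsilon},
\qquad
\log\operatorname{rk}_\epsilon(\mathcal F)\sim\frac{\pi\beta}{4\epsilon}.
$$
*The kernel (1) attains the first rate.*

In this range of $d$, Theorems 2 and 3 give $\log\operatorname{rk}_\epsilon(\mathcal R_L)=\tilde\Theta(1/\epsilon)$ for every fixed $L$. A condition on $\epsilon d$ is needed: if $\epsilon d\to0$, the polynomials of degree $O(1/\epsilon)$ span only $e^{o(1/\epsilon)}$ dimensions.

The proofs use only the coefficient bound and the normalization in (1). On the sphere, $\kappa$ may therefore be replaced by the normalized neural tangent kernel of a ReLU network with at least three layers, whose Taylor coefficients are positive and of order $k^{-3/2}$ (Bietti & Bach, 2021; Chen & Xu, 2021).

**Learning.** These approximations give algorithms that need no knowledge of the widths or the activations.

**Corollary 4 (Agnostic learning).** *Fix $L$ and a loss that is convex and 1-Lipschitz in the prediction. For any distribution of labeled examples, one can compute a predictor whose expected risk exceeds the best risk in $\mathcal F_L$ by at most $\epsilon$. The number of arithmetic operations is $d\exp(O(D_L(\epsilon)))$ on the ball and $d^{O(D_L(\epsilon))}$ on the cube, for $d\ge2$.*

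Statistical query algorithms cannot lower the power of $1/\epsilon$ here, even with data-dependent features. Take $k=\lfloor1/(4\epsilon)\rfloor$ and the activation $\operatorname{dist}(t,\frac2k\mathbb Z)-\frac1{2k}$. One neuron then computes $1/(2k)$ times any $\pm1$-valued parity of at most $k$ bits, on $\{0,1\}^d$ in the cube or on $\{0,1\}^k/\sqrt k$ in the ball.

With that parity as the label and the absolute loss, excess risk $\epsilon$ forces correlation at least $1/(4k)$ with it. For $d\ge k^2$, the number of queries or the inverse tolerance must then be $d^{\Omega(k)}$ on the cube and $2^{\Omega(k)}$ on the ball (Blum et al., 1994).

### 3.3 Extensions to smooth activations

In this section $\mathcal X$ is the ball. For continuous $\sigma:\mathbb R\to\mathbb R$ and $R\ge1$, define $\mathcal F_L(\sigma,R)$ like $\mathcal F_L$, with all activations equal to $\sigma$ and both weight bounds replaced by $R$.

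**Theorem 5 (Polynomial rank is equivalent to analyticity).** *The following are equivalent.*

1. *The activation $\sigma$ is real-analytic on $\mathbb R$.*
2. *For all $L$ and $R$ there is $C$ such that $\operatorname{rk}_\epsilon(\mathcal F_L(\sigma,R))\le C(d/\epsilon)^C$ for all $d$ and $\epsilon\le1$.*

*In this case, each network in $\mathcal F_L(\sigma,R)$ is within $\epsilon$ of a function of $\mathcal H$-norm at most $C\epsilon^{-C}$, and the class is learnable as in Corollary 4 in time $d\cdot\mathrm{poly}(1/\epsilon)$.*

For logistic and $\tanh$ networks of fixed depth and weight bound, this replaces a quasi-polynomial running time by a polynomial one.

**The exponent for a single neuron.** For $0<\theta\le1$, let
$$
U_\theta=\{\tanh u:\ |\operatorname{Im}u|<\pi\theta/4\}.
$$
This is a convex lens with vertices $\pm1$, and $U_1$ is the unit disk.

**Theorem 6 (Exponent from complex singularities).** *Let $\sigma$ be analytic on $[-1,1]$, and let $\theta\le1$ be the largest number such that $\sigma$ extends holomorphically to $U_\theta$. If $\theta<1$, then $2/\theta$ is the infimum of the exponents $p$ for which some $C$ satisfies $\operatorname{rk}_\epsilon(\mathcal N_\sigma)\le Cd^C\epsilon^{-p}$ for all $d$ and $\epsilon\le1$.*

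For example, the nearest poles of $1/(1+e^{-Rt})$ are at $\pm i\pi/R$. For $R>\pi$ its exponent is therefore $\pi/(2\arctan(\pi/R))$, which is about $R/2$ for large $R$.

## 4 Discussion

We have determined how depth affects the number of fixed features needed to approximate norm-bounded Lipschitz networks on the cube. Each layer after the first multiplies the exponent by $\log(1/\epsilon)$, where layerwise substitution pays $1/\epsilon$.

The networks in our lower bound use activations that depend on $\epsilon$. For ReLU networks, and for general networks on the ball, our upper and lower exponents differ by the factor $\log^{L-1}(1/\epsilon)$, and we do not know how much of it is necessary. The rank lower bounds also concern features chosen before the data are seen. They leave open whether data-dependent features can learn a single ReLU in time $2^{o(1/\epsilon)}\mathrm{poly}(d)$.

## A Background on Approximation Theory

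We collect the classical facts used below. Integrals over the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ are normalized to have total mass one.

**Trigonometric polynomials** (DeVore & Lorentz, 1993). By Jackson's theorem, a $V$-Lipschitz function on $\mathbb T$ is within $CV/n$ of a trigonometric polynomial of degree less than $n$. By Bernstein's inequality, a trigonometric polynomial $P$ of degree $n$ with values in a normed space satisfies $\sup\|P'\|\le n\sup\|P\|$. Applied to translates, this also gives $\|P'\|_{L^1}\le n\|P\|_{L^1}$.

The Jackson kernel $W_n$ is the square of the Fejér kernel, normalized to have integral one. It has degree at most $2n$, its square root is a nonnegative trigonometric polynomial, and
$$
\int\sqrt{W_n}\to0,\qquad\int W_n(s)(1-\cos s)\,ds=O(n^{-2}).
$$

**Bernstein's constant.** We have
$$
\beta=\inf_F\ \sup_{u\in\mathbb R}\big||u|-F(u)\big|,
$$
where $F$ ranges over entire functions of exponential type at most 1. See Lubinsky (2007) for this characterization and Varga & Carpenter (1985) for the value. By scaling, type $\tau$ gives the infimum $\beta/\tau$.

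An entire function of type at most 1 that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{|\operatorname{Im}u|}$ everywhere (Boas, 1954). Applying this to $(F(u)-F(0))/u$, any $F$ above with finite error satisfies
$$
|F(u)|\le C(1+|u|)e^{|\operatorname{Im}u|}. \tag{2}
$$

**Functions on the disk.** Let $h(z)=\sum b_kz^k$ be holomorphic on the unit disk. If $|h|\le N$ on the disk and $|h|\le\delta\le N$ on $(-1,1)$, the three-lines theorem for $h\circ\tanh$ gives
$$
|h|\le\delta^{1-\theta}N^\theta\quad\text{on }U_\theta. \tag{3}
$$
Hardy's inequality (Duren, 1970) states that $\sum_{k\ge1}|b_k|\le\pi\sup_{r<1}\int|h'(re^{is})|\,ds$.

**Spherical harmonics** (Atkinson & Han, 2012). For $d\ge3$, let $S_t\varphi(w)$ be the average of $\varphi$ over $\{x\in\mathbb S^{d-1}:w^\top x=t\}$. The operator $S_t$ is a contraction of $L^2(\mathbb S^{d-1})$. It multiplies harmonics of degree $k$ by
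$$
P_k(t)=\mathbb E\big(t+i\zeta\sqrt{1-t^2}\big)^k, \tag{4}
$$
where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. This variable satisfies $\mathbb P(|\zeta|>\delta)\le2e^{-(d-1)\delta^2/2}$.

**Rank and kernel norm.** The following comparisons are of a standard type; see Lee & Shraibman (2009) for matrices.

**Lemma 7.** *Let the functions in $\mathcal F$ be bounded by $M$, and let $\epsilon,\eta\in(0,1]$.*

*(i) We have $\gamma_\epsilon(\mathcal F)\le(M+\epsilon)\sqrt{\operatorname{rk}_\epsilon(\mathcal F)}$.*

*(ii) If $p>2$ and $\operatorname{rk}_\delta(\mathcal F)\le B\delta^{-p}$ for all $\delta\le1$, then $\gamma_\epsilon(\mathcal F)\le C_{M,p}\sqrt B\,\epsilon^{1-p/2}$.*

*Suppose further that $\mathcal X$ is the ball and the functions are $M$-Lipschitz.*

*(iii) We have $\operatorname{rk}_{\epsilon+\eta}(\mathcal F)\le1+Cd\log(2+M/\eta)\,\gamma_\epsilon(\mathcal F)^2/\eta^2$.*

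*(iv) If $f\in\mathcal F$ is within $\epsilon$ of a real power series $g$, then it is within $\epsilon+M\eta$ of a function of $\mathcal H$-norm at most $C\eta^{-3/4}\|g\|_A$.*

*Proof.* (i) The approximants span a space of bounded functions of dimension $r\le\operatorname{rk}_\epsilon(\mathcal F)$. By John's theorem it has a Euclidean norm with $\|v\|_\infty\le|v|\le\sqrt r\|v\|_\infty$. Let $\varphi(x)$ represent evaluation at $x$.

(ii) Let $f_j$ be the approximant of $f$ at accuracy $2^{-j}$, for $0\le j\le\lceil\log_2(1/\epsilon)\rceil$, and let $f_{-1}=0$. The differences $f_j-f_{j-1}$ are bounded by $C_M2^{-j}$ and lie in a space of dimension at most $2B2^{jp}$. As in (i), they are represented exactly by a feature map $\varphi_j$ with norm at most $N_j=C_M\sqrt{2B}\,2^{j(p/2-1)}$. With $N=\sum_jN_j$, the map $(\sqrt{N_j/N}\,\varphi_j)_j$ represents their sum with norm at most $N$.

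(iii) We use the theorem of Carl & Pajor (1988) in its dual form: the image of a Hilbert unit ball under a linear contraction into $\ell_\infty^m$ lies within $C\sqrt{\log(1+m)/n}$ of a subspace of dimension at most $n$. Apply it to $u\mapsto(\langle u,\varphi(x)\rangle)_x$, where $x$ ranges over an $\eta/(2M)$-net of size $m\le(1+4M/\eta)^d$. Choose $n$ to make the added error at most $\eta/2$, and extend functions from the net to the ball by a nearest-point map.

(iv) The function $g((1-\eta)x)$ has squared $\mathcal H$-norm at most $\sum_k(1-\eta)^{2k}\|T_k\|_F^2/\kappa_k\le C\eta^{-3/2}\|g\|_A^2$. ∎

## B Proof of Theorem 1

The proof has three parts. Lemma 8 shows that one layer loses at most a logarithm. Lemma 9 constructs a layer that loses this much, and Lemma 10 iterates it to bound the degree from below. We then pass from polynomials to arbitrary features.

**Upper bound by multilevel composition.** The next lemma holds on both domains.

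**Lemma 8 (Adding a Lipschitz layer).** *Let $J\ge1$ be an integer, $\Lambda\ge1$ and $g:\mathcal X\to[-1,1]$. Suppose that for $1\le j\le J$ there is a real polynomial $p_j$ with*
$$
\|g-p_j\|_\infty\le2^{-j},\qquad\|p_j\|_A\le\exp(\Lambda2^j).
$$
*Then for each 1-Lipschitz $\sigma:[-1,1]\to[-1,1]$ there is a real polynomial $q$ with*
$$
\|\sigma\circ g-q\|_\infty\le3\cdot2^{-J},\qquad\|q\|_A\le\exp(C\Lambda J2^J).
$$
*If $g\in\mathcal F_0$, the last bound improves to $\exp(C2^J)$.*

*Proof.* Extend $\sigma$ by reflection to a 1-Lipschitz function of period 4. By Jackson's theorem, it is within $2^{-J}$ of a sum $S(u)=\sum_\xi s_\xi e^{i\xi u}$ over $\xi\in\frac\pi2\mathbb Z$ with $|\xi|\le\Omega=C2^J$. Each $|s_\xi|$ is at most 2, so $\sum_\xi|s_\xi|\le C2^J$.

Set $p_0=0$ and $\Delta_j=p_j-p_{j-1}$. Then $\|\Delta_j\|_\infty\le3\cdot2^{-j}$ and $2^j\|\Delta_j\|_A\le\exp(2\Lambda2^j)$. Let $E_D(z)=\sum_{k\le D}z^k/k!$. Taylor's theorem gives $|e^{iy}-E_D(iy)|\le2^{-D}$ for real $y$ with $2e|y|\le D$. Define
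$$
q=\operatorname{Re}\sum_\xi s_\xi\prod_{j=1}^JE_{n_j}(i\xi\Delta_j),\qquad n_j=C_1(2^{J-j}+J),
$$
where $C_1$ is a large absolute integer constant.

The $j$-th factor is within $2^{-C_1J}$ of $e^{i\xi\Delta_j}$, which has modulus one. The product is therefore within $2J2^{-C_1J}$ of $e^{i\xi p_J}$. For $C_1$ large, $q$ is within $2^{-J}$ of $S\circ p_J$, hence within $3\cdot2^{-J}$ of $\sigma\circ g$.

For the norm, we have
$$
\|E_{n_j}(i\xi\Delta_j)\|_A\le\sum_{k\le n_j}\frac{(\Omega2^{-j})^k}{k!}\big(2^j\|\Delta_j\|_A\big)^k\le\exp(3\Lambda2^jn_j).
$$
Since $\sum_j2^jn_j\le3C_1J2^J$, the bound follows.

If $g\in\mathcal F_0$, take instead $q=\operatorname{Re}\sum_\xi s_\xi E_D(i\xi g)$ with $D$ large, and use $\|E_D(i\xi g)\|_A\le\exp(e\Omega)$. ∎

We claim that there are constants $A_L\ge1$ such that, for each $f\in\mathcal F_L$ and $J\ge1$, some real polynomial $p$ satisfies
$$
\|f-p\|_\infty\le2^{-J},\qquad\|p\|_A\le\exp(A_LJ^{L-1}2^J). \tag{5}
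$$
Both bounds are preserved by the linear combinations that define $\mathcal F_L$, so it suffices to treat $\sigma\circ g$ with $g\in\mathcal F_{L-1}$. Apply Lemma 8 with $J+2$ in place of $J$. For $L=1$ use its last assertion, and for $L\ge2$ take $\Lambda=A_{L-1}(J+2)^{L-2}$. This proves (5) by induction.

On the cube, deleting the monomials of degree greater than $D$ changes $p$ by at most $e^{-D}\|p\|_A$. Taking $J=\lceil\log_2(2/\epsilon)\rceil$ proves the degree bound in Theorem 1. The upper bounds on the rank follow, since there are at most $(d+1)^D$ monomials of degree at most $D$.

**A layer that gains a logarithm.** We now construct a curve of probability densities on $\mathbb T$. Integration against it never raises the degree of a trigonometric polynomial, yet it can amplify the slope of a Lipschitz function.

**Lemma 9 (Amplifying the slope).** *Let $\Phi:\mathbb T\to[-1,1]$ be a nonconstant trigonometric polynomial of degree at most $N$, and let $K\ge11$ be an integer. There exist a 1-Lipschitz $\sigma:[-1,1]\to[-1,1]$ and a trigonometric polynomial $\mu(s,t)\ge0$, of degree at most $C_0^KN$ in each variable, with the following properties. Here $C_0$ is an absolute constant.*

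*(i) For each $t$, $\mu(\cdot,t)$ is a probability density.*

*(ii) If $P$ is a trigonometric polynomial of degree at most $D$, so is $t\mapsto\int P(s)\mu(s,t)\,ds$.*

*(iii) The function $\Psi(t)=\int\sigma(\Phi(s))\mu(s,t)\,ds$ satisfies $\Psi'(0)\ge\frac K8\|\Phi'\|_\infty$.*

*Proof.* After translating $s$, we may assume that $V=\|\Phi'\|_\infty$ is attained at 0. Bernstein's inequality gives $\|\Phi''\|_\infty\le NV$. Hence $\Phi$ is monotone with $|\Phi'|\ge V/2$ on $I=[-\frac1{2N},\frac1{2N}]$.

*Construction.* Fix an absolute constant $M$ such that $W=W_M$ has $\rho:=\int\sqrt W\le1/9$. Let $N_0$ be a sufficiently large even constant multiple of $N$, so that $\mu_0=W_{N_0/2}$ satisfies
$$
\int\mu_0(s)(1-\cos s)\,ds\le\tfrac1{20}\big(1-\cos\tfrac1{2N}\big). \tag{6}
$$
For an integer constant $Q\ge12M$ chosen below, set $N_k=Q^kN_0$ and $v_k=(-1)^k/2$, and define
$$
\mu_k(s,t)=\mu_0(s)\prod_{i=1}^kW\big(N_i(s-v_it)\big),\qquad\mu=\mu_K .
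$$
The degree of $\mu_{k-1}$ is at most $4MN_{k-1}\le N_k/3$ in $s$, and at most $2MN_{k-1}\le N_k/6$ in $t$. The same estimate for $\mu_K$ gives the stated degree bound.

If $a$ and $b$ are trigonometric polynomials and $\deg a<N_k$, then $\int a(s)b(N_ks)\,ds=\int a\int b$. Applying this repeatedly proves (i). It also shows that (6) holds for every $\mu_k$, and that
$$
\int_{\mathbb T\setminus I}\mu_k\,ds\le\frac1{20},\qquad\int\sqrt{\mu_i\mu_k}\,ds=\rho^{k-i}\quad(i<k). \tag{7}
$$

*Frequencies.* Since $W-1$ has mean zero, each frequency $(m,n)$ of $\mu_k-\mu_{k-1}$ satisfies, for some integer $l\ge1$,
$$
|m|\ge lN_k-N_k/3\ge\tfrac23lN_k,\qquad|n|\le lN_k/2+N_k/6\le\tfrac23lN_k .
$$
The frequencies of $\mu_0$ have $n=0$. Thus $|n|\le|m|$ for every frequency of $\mu$, which proves (ii).

*The derivative in $t$.* All functions below are evaluated at $t=0$. The operator $\partial_t+v_k\partial_s$ annihilates the $k$-th factor, so
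$$
\partial_t(\mu_k-\mu_{k-1})=-v_k\partial_s(\mu_k-\mu_{k-1})+r_k,\qquad r_k=(W(N_ks)-1)(\partial_t+v_k\partial_s)\mu_{k-1}.
$$
By Bernstein's inequality in each variable, $\|r_k\|_{L^1}\le4M\|W-1\|_\infty N_{k-1}$. Moreover, $r_k$ has no frequency of absolute value less than $2N_k/3$. For any $V$-Lipschitz $\psi$, Jackson's theorem therefore gives $|\int\psi r_k|\le C_MV/Q$. Choose $Q$ so that this is at most $V/20$.

Now sum over $k$ and integrate by parts. Since $v_k-v_{k+1}=(-1)^k$, and the two boundary terms $v_K\mu_K$ and $v_1\mu_0$ have total $L^1$ norm one,
$$
\int\psi\,\partial_t\mu\ \ge\ \int\psi'G-V-\frac{KV}{20},\qquad G=\sum_{k=1}^{K-1}(-1)^k\mu_k . \tag{8}
$$

*Choice of the activation.* Nonnegative numbers satisfy $|\sum_k\pm a_k|\ge\sum_ka_k-2\sum_{i<k}\sqrt{a_ia_k}$, as one sees by isolating the largest one. By (7),
$$
\int|G|\ge(K-1)\Big(1-\frac{2\rho}{1-\rho}\Big)\ge\frac34(K-1),\qquad\int_{\mathbb T\setminus I}|G|\le\frac{K-1}{20}.
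$$
Define $\sigma$ by $\sigma(0)=0$, by $\sigma'(\Phi(s))=\operatorname{sign}(\Phi'(s)G(s))$ for $s\in I$, and by $\sigma'=0$ outside $\Phi(I)$. Then $\sigma$ is 1-Lipschitz, $\psi=\sigma\circ\Phi$ is $V$-Lipschitz, and
$$
\int\psi'G\ge\frac V2\int_I|G|-V\int_{\mathbb T\setminus I}|G|\ge\frac3{10}V(K-1).
$$
With (8), this gives $\Psi'(0)\ge V(K/4-13/10)\ge KV/8$. ∎

**Lemma 10 (Lower bound on the degree).** *Let $K\ge11$ and $\delta>0$ satisfy $C_0^{K(L-1)}\le1/(12\delta)$, and set $m=\lceil(L/\delta)^2\rceil^L$. There is $f\in\mathcal F_L$ on $m$ inputs such that any polynomial within $\delta$ of $f$ on $\{\pm1\}^m$ has degree at least $(K/8)^{L-1}/(24\delta)$.*

*Proof.* Start from $\Phi_0=\cos$ and apply Lemma 9 successively $L-1$ times. This gives activations $\sigma_\ell$, densities $\mu^{(\ell)}$ and functions
$$
\Phi_\ell(t)=\int\sigma_\ell(\Phi_{\ell-1}(s))\,\mu^{(\ell)}(s,t)\,ds .
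$$
The last one, $\Phi=\Phi_{L-1}$, has degree at most $1/(12\delta)$ and maximal slope $V\ge(K/8)^{L-1}\ge1$. Let this slope be attained at $t_*$, and set $t_\pm=t_*\pm6\delta/V$. By Bernstein's inequality, $|\Phi'|\ge V/2$ on $[t_-,t_+]$. The two numbers $\Phi(t_\pm)-\Phi(t_*)$ therefore have opposite signs and absolute value at least $3\delta$.

Let $n=\lceil(L/\delta)^2\rceil$. We define a tree network together with a distribution on its inputs, indexed by a parameter $t\in\mathbb T$.

- A node of level 0 computes the average of its own $n$ inputs. Given its parameter $t$, these are independent signs with mean $\cos t$.
- A node of level $\ell\ge1$ computes $\frac1n\sum_j\sigma_\ell(g_j)$, where $g_1,\dots,g_n$ are the values of its $n$ children of level $\ell-1$. Given its parameter $t$, the subtrees are generated independently, with parameters drawn from $\mu^{(\ell)}(\cdot,t)$.

The activations are 1-Lipschitz and bounded by one. By induction, the value $g$ of a node of level $\ell$ satisfies $\mathbb E_t|g-\Phi_\ell(t)|\le(\ell+1)/\sqrt n$.

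If $p$ is a polynomial of degree $D$ in the inputs, then $\mathbb E_tp$ is a trigonometric polynomial of degree at most $D$. This is clear at level 0. At higher levels, a monomial factors over the independent subtrees, and Lemma 9(ii) applies to each factor.

Take a root $g$ of level $L-1$, and let $f$ be $g-\Phi(t_*)$ clipped to $[-3\delta,3\delta]$. Then $f\in\mathcal F_L$ has $n^L=m$ inputs, and $|\mathbb E_{t_+}f-\mathbb E_{t_-}f|\ge4\delta$.

Let $p$ have degree $D$ and be within $\delta$ of $f$. The function $P(t)=\mathbb E_tp$ satisfies $|P|\le4\delta$ and $|P(t_+)-P(t_-)|\ge2\delta$. Bernstein's inequality gives $2\delta\le4\delta D\cdot12\delta/V$, which is the claim. ∎

**From polynomials to arbitrary features.** We use the pattern matrix method of Sherstov (2011), and include the argument since $f$ is real-valued. Apply Lemma 10 with $\delta=2\epsilon$ and $K=\lfloor c_L\log(1/\epsilon)\rfloor$. Its degree bound $D$ is at least $c_LD_L(\epsilon)$.

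By linear programming duality, there is $\psi:\{\pm1\}^m\to\mathbb R$ such that, for uniform $z$,
$$
\mathbb E|\psi(z)|=1,\qquad\mathbb E\,\psi(z)f(z)>2\epsilon,\qquad\hat\psi(S)=0\ \text{ for }|S|<D .
$$
Here $\hat\psi(S)=\mathbb E\,\psi(z)\prod_{i\in S}z_i$, so $|\hat\psi(S)|\le1$.

Let $q=\lfloor d/m\rfloor$, and restrict to inputs $x\in\{\pm1\}^{m\times q}$, setting any remaining coordinates to zero. For $v\in[q]^m$ and $\tau\in\{\pm1\}^m$, put $z_i=\tau_ix_{i,v_i}$. Each function $x\mapsto f(z)$ belongs to $\mathcal F_L$. With all variables uniform, define
$$
(Th)(v,\tau)=\mathbb E_x[\psi(z)h(x)]=\sum_S\hat\psi(S)\,\hat h\big(\{(i,v_i):i\in S\}\big)\prod_{i\in S}\tau_i .
$$
Averaging the square over $\tau$ and then over $v$ gives $\|Th\|_{L^2}^2\le q^{-D}\|h\|_{L^2}^2$. The same bound holds for Hilbert-valued $h$.

Suppose that $\|\varphi(x)\|\le1$, $\|u_{v,\tau}\|\le N$ and $|f(z)-\langle u_{v,\tau},\varphi(x)\rangle|\le\epsilon$ for all $v,\tau,x$. Then
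$$
\epsilon\le\mathbb E\big[\psi(z)\langle u_{v,\tau},\varphi(x)\rangle\big]=\mathbb E\langle u_{v,\tau},T\varphi(v,\tau)\rangle\le Nq^{-D/2}.
$$
Lemma 7(i) now gives $\operatorname{rk}_\epsilon(\mathcal F_L)\ge\epsilon^2q^D/4$. For small $\epsilon$ and $d\ge\epsilon^{-5L}$ we have $q\ge\sqrt d$, which proves the lower bound for $\mathcal F_L$.

For $L=1$, the network $f$ is a clipped average $g$, and
$$
\tfrac18f=\tfrac14\operatorname{ReLU}\big(\tfrac{g+3\delta}2\big)-\tfrac14\operatorname{ReLU}\big(\tfrac{g-3\delta}2\big)-\tfrac{3\delta}8\in\mathcal R_1 .
$$
The same argument with $8\epsilon$ in place of $\epsilon$ proves the lower bound for $\mathcal R_L\supset\mathcal R_1$. ∎

## C Other Proofs

In this appendix $\mathcal X$ is the ball, unless stated otherwise.

### C.1 Proof of Theorem 2 and Corollary 4

The bounds involving $D_L(\epsilon)$ follow from (5) and Lemma 7(iii)–(iv), with each error chosen to be a small multiple of $\epsilon$.

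For the depth-independent bound we use Gaussian smoothing and expand the likelihood ratio, a device also used by Chandrasekaran et al. (2024). Extend each activation continuously to $\mathbb R$ by constants. Then $f$ is defined on $\mathbb R^d$ and bounded by one. For a standard Gaussian vector $Z$, induction on the depth gives $\mathbb E|f(x+\epsilon Z)-f(x)|\le\epsilon$.

Let $c_\alpha$ be the coefficients of $f(\epsilon Z)$ in the orthonormal Hermite basis, so that $\sum_\alpha c_\alpha^2\le1$. Then
$$
g(x):=\mathbb Ef(x+\epsilon Z)=\mathbb E\Big[f(\epsilon Z)e^{Z^\top x/\epsilon-\|x\|^2/(2\epsilon^2)}\Big]=\sum_\alpha\frac{c_\alpha x^\alpha}{\epsilon^{|\alpha|}\sqrt{\alpha!}} .
$$
Its tensors satisfy $\|T_k\|_F^2=\sum_{|\alpha|=k}c_\alpha^2/(\epsilon^{2k}k!)$. By Cauchy–Schwarz, $\|g\|_A\le\exp(1/(2\epsilon^2))$. Lemma 7(iii)–(iv) completes the proof of Theorem 2.

For Corollary 4, run stochastic subgradient descent with averaging in a feature space with $\|\varphi(x)\|\le1$. After $n$ examples, its expected excess risk relative to any predictor of norm at most $N$ is at most $N/\sqrt n$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14).

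On the ball, use $\mathcal H$ and Theorem 2; the cost is $O(dn^2)$. On the cube, use the normalized vector of monomials of degree $O(D_L(\epsilon))$, for which (5) gives $N=d^{O(D_L(\epsilon))}$. ∎

### C.2 Proof of Theorem 3

**Upper bound.** Fix $\beta'>\beta$, and take an entire $F$ of type at most 1, real on $\mathbb R$, with $||u|-F(u)|\le\beta'$ there. For $\Omega\ge1$, define on the unit disk
$$
h(z)=\frac zu\cdot\frac{F(\Omega u)}\Omega,\qquad u=\operatorname{artanh}z .
$$
For real $z$ we have $0<z/u\le1$, so $|h(z)-|z||\le\beta'/\Omega$. On the disk we have $|\operatorname{Im}u|<\pi/4$ and $|z/u|\le C/(1+|u|)$, so (2) gives $|h|\le Ce^{\pi\Omega/4}$.

Take $r=1-\epsilon^2$ and $\Omega=\beta'/(2r\epsilon)$. The series $\sum_kb_kt^k=(t+h(rt)/r)/2$ is within $\epsilon$ of the ReLU on $[-1,1]$. By Parseval and Cauchy–Schwarz, $\sum_k|b_k|\le Ce^{\pi\Omega/4}/\epsilon$.

Substituting this series into a network of $\mathcal R_1$ gives an approximant whose $A$-norm obeys the same bound. Apply Lemma 7(iii)–(iv) with $\eta=\epsilon^2$, which raises the error only to $\epsilon+2\epsilon^2$, and let $\beta'\downarrow\beta$. This proves both upper bounds.

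**Holomorphic approximants from arbitrary features.** The next lemma starts with an average over rotations, as in Daniely et al. (2014). We will combine it with the three-lines theorem, which Polyanskiy et al. (2017) use for a related extremal problem.

**Lemma 11.** *Let $d\ge3$, let $\sigma$ be continuous on $[-1,1]$, and let $N>\gamma_\epsilon(\mathcal N_\sigma)$. For any $r\in(0,1)$ and $\eta>0$, there is a holomorphic $h$ on $\{|z|<r\}$ with $|h|\le N$ and*
$$
|h(t)-\sigma(t)|\le\epsilon+\eta+2Ne^{-(d-1)(1-r)^2/4}\qquad(-r<t<r).
$$

*Proof.* For $w,x\in\mathbb S^{d-1}$, we have $|\sigma(w^\top x)-\langle u(w),\varphi(x)\rangle|\le\epsilon$ with $\|u\|\le N$ and $\|\varphi\|\le1$. At the cost of an additional error $\eta$, uniform continuity lets us take $u$ and $\varphi$ constant on the cells of a finite Borel partition. They are then measurable and span a finite-dimensional space.

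Let $u_k$ and $\varphi_k$ be their harmonic components of degree $k$. Averaging over pairs with $w^\top x=t$ shows that $\sigma(t)$ is within $\epsilon+\eta$ of
$$
\langle u,S_t\varphi\rangle_{L^2}=\sum_kc_kP_k(t),\qquad c_k=\langle u_k,\varphi_k\rangle_{L^2} .
$$
By Cauchy–Schwarz, $\sum_k|c_k|\le N$. Let $H(z)=\sum_kc_kz^k$, and with $\zeta$ as in (4), set
$$
h(z)=\mathbb E\Big[H\big(z+i\zeta\sqrt{1-z^2}\big)\,\mathbf 1\{|\zeta|\le(1-r)/\sqrt2\}\Big].
$$
For $|z|<r$, the argument of $H$ lies in the open unit disk on the indicated event. So $h$ is holomorphic and bounded by $N$. For real $z$, the argument lies in the closed disk for every $\zeta$. The claim follows from (4) and the tail bound on $\zeta$. ∎

**Lower bound.** Suppose that $\gamma_\epsilon(\mathcal N_{\mathrm{ReLU}})<e^{\lambda/\epsilon}$ for some $\lambda>0$, along a sequence with $\epsilon\to0$ and $\epsilon d\to\infty$. Fix $r<1$. Lemma 11 gives functions $h_\epsilon$, bounded by $e^{\lambda/\epsilon}$ on $\{|z|<r\}$ and within $(1+o(1))\epsilon$ of the ReLU on $(-r,r)$. Define
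$$
F_\epsilon(u)=\frac{2h_\epsilon(r\tanh\epsilon u)-r\tanh\epsilon u}{r\epsilon},\qquad|\operatorname{Im}u|<\frac\pi{4\epsilon}.
$$
This function is bounded by $3e^{\lambda/\epsilon}/(r\epsilon)$ on the strip. On $\mathbb R$, it is within $(2+o(1))/r$ of $|\tanh\epsilon u|/\epsilon\le|u|$.

Apply the three-lines theorem to $F_\epsilon(u)/(u+i)$ on the upper half of the strip, and to $F_\epsilon(u)/(u-i)$ on the lower half. This gives
$$
|F_\epsilon(u)|\le C(1+|u|)\exp\big((4\lambda/\pi+o(1))|\operatorname{Im}u|\big).
$$
By Montel's theorem, a subsequence converges to an entire function of type at most $4\lambda/\pi$ that is within $2/r$ of $|u|$ on $\mathbb R$. Hence $2/r\ge\pi\beta/(4\lambda)$, and letting $r\to1$ yields $\lambda\ge\pi\beta/8$.

Lemma 7(i) gives the bound on the rank. Both bounds pass to $\mathcal R_1\supset\mathcal N_{\mathrm{ReLU}}$. ∎

### C.3 Proof of Theorem 5

**Analytic activations.** For $B\ge1$, call $g$ *$B$-regular* if for every integer $n\ge0$ there is a real polynomial $p_n$ with
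$$
\|g-p_n\|_\infty\le B4^{-n},\qquad\|p_n\|_A\le B^{n+1}.
$$
The affine functions of the first layer are $R$-regular, and the allowed linear combinations of $B$-regular functions are $RB$-regular. We show that if $g$ is $B$-regular, then $\sigma\circ g$ is $B'$-regular, where $B'$ and all implicit constants depend only on $B$ and $\sigma$.

The interval $I=[-3B,3B]$ contains the values of $g$ and of every $p_n$. Truncating the Chebyshev series of $\sigma$ on $I$ gives real polynomials $Q_n$ of degree $O(n+1)$, whose coefficients have absolute sum $e^{O(n+1)}$. They can be chosen within $4^{-n}$ of $\sigma$ on a fixed closed complex $\rho$-neighborhood of $I$, on which $\sigma$ is bounded.

Fix $n_0$ with $5B4^{-n_0}\le\rho$, and let $\Delta_j=p_{n_0+j}-p_{n_0+j-1}$ for $j\ge1$. Then $\|\Delta_j\|_\infty\le\rho4^{-j}$, and $\|\Delta_j\|_A\le B_1^j$ for a constant $B_1\ge1$. Expand
$$
Q_n\Big(p_{n_0}+\sum_{j\ge1}\lambda^j\Delta_j\Big)=\sum_{m\ge0}\lambda^mq_m,
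$$
where each $q_m$ is a real polynomial in $x$.

For $|\lambda|\le2$, the argument of $Q_n$ stays in the $\rho$-neighborhood of $I$. Cauchy's estimate therefore gives $\|q_m\|_\infty=O(2^{-m})$. At $\lambda=1$ the sum equals $Q_n\circ g$, so $q=\sum_{m\le2n}q_m$ is within $O(4^{-n})$ of $\sigma\circ g$.

For $\lambda_0=1/(2B_1)$, submultiplicativity gives
$$
\sum_m\lambda_0^m\|q_m\|_A\le e^{O(n+1)}\big(\|p_{n_0}\|_A+1\big)^{\deg Q_n}=e^{O(n+1)} .
$$
Thus $\|q\|_A\le\lambda_0^{-2n}e^{O(n+1)}$, as required.

By induction, all networks in $\mathcal F_L(\sigma,R)$ are $B$-regular for a single $B$ independent of $d$. They also have a common Lipschitz constant. Lemma 7(iii)–(iv) gives the bounds on the rank and the $\mathcal H$-norm, and the learning guarantee follows as in Appendix C.1.

**The converse.** It suffices to apply the next lemma to $t\mapsto\sigma(Rt)$ for each $R$.

**Lemma 12.** *Let $\sigma$ be continuous on $[-1,1]$ and let $p>2$. If $\operatorname{rk}_\epsilon(\mathcal N_\sigma)\le Cd^C\epsilon^{-p}$ for all $d$ and $\epsilon\le1$, then $\sigma$ extends holomorphically to $U_{2/p}$.*

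*Proof.* By Lemma 7(ii), $\gamma_\epsilon(\mathcal N_\sigma)=O(d^C\epsilon^{1-p/2})$. Fix $r<1$. For $j\ge1$, apply Lemma 11 with $\epsilon=\eta=2^{-j}$ and $d=C_rj$, where $C_r$ is a large integer. We obtain functions $h_j$ that are $O(j^C2^{j(p/2-1)})$ on $\{|z|<r\}$ and within $3\cdot2^{-j}$ of $\sigma$ on $(-r,r)$.

By (3), $h_{j+1}-h_j=O(j^C2^{-j(1-\theta p/2)})$ on $rU_\theta$. For $\theta<2/p$ these bounds are summable, so $h_j$ converges on $rU_\theta$ to a holomorphic extension of $\sigma$. These domains are convex and their union is $U_{2/p}$. The extensions agree on overlaps by the identity theorem. ∎

### C.4 Proof of Theorem 6

Lemma 12 shows that every admissible $p>2$ satisfies $p\ge2/\theta$. Admissibility is preserved when $p$ increases, and $\theta<1$, so no $p\le2$ is admissible.

For the upper bound, we decompose $\sigma$ into functions whose only singularities are at $\pm1$. They are complex-exponent versions of the model functions $(1-t^2)^\nu$ of Bietti & Bach (2021), and the change of variables is that of sinc approximation (Stenger, 1993). For $\xi\in\mathbb R$, let
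$$
\chi_\xi(t)=(1+t)^{(1+i\xi)/2}(1-t)^{(1-i\xi)/2}=\sqrt{1-t^2}\,e^{i\xi\operatorname{artanh}t}.
$$
We have $|\chi_\xi|\le1$ on $[-1,1]$, and $|\chi_\xi'(z)|\le(1+|\xi|)e^{\pi|\xi|/4}|1-z^2|^{-1/2}$ on the disk. By Hardy's inequality, its Taylor coefficients have absolute sum at most $C(1+|\xi|)e^{\pi|\xi|/4}$.

Fix $\theta'\in(0,\theta)$ and let $a=\pi\theta'/4$. Write $\sigma=\ell+\sigma_0$, where $\ell$ is affine and $\sigma_0(\pm1)=0$. Then $\sigma_0(z)/(1-z^2)$ is bounded on the closure of $U_{\theta'}$. Hence $H(u)=\sigma_0(\tanh u)\cosh u$ is holomorphic and $O(e^{-|\operatorname{Re}u|})$ on $|\operatorname{Im}u|\le a$.

Shifting the contour shows that its Fourier transform satisfies $\hat H(\xi)=O(e^{-a|\xi|})$. Fourier inversion gives
$$
\sigma(t)=\ell(t)+\frac1{2\pi}\int_{\mathbb R}\hat H(\xi)\chi_\xi(t)\,d\xi .
$$
Truncate the integral at $|\xi|\le a^{-1}\log(C/\epsilon)$ and take the real part. The result is a series $\sum_kb_kt^k$ within $\epsilon$ of $\sigma$, with
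$$
N:=\sum_k|b_k|=O\big(\epsilon^{1-1/\theta'}\log^2(2/\epsilon)\big).
$$

The features $\varphi(x)=(\sqrt{|b_k|/N}\,x^{\otimes k})_k$ represent $\sum_kb_k(w^\top x)^k$ with norm at most $N$. Thus $\gamma_\epsilon(\mathcal N_\sigma)\le N$, and Lemma 7(iii) gives
$$
\operatorname{rk}_{2\epsilon}(\mathcal N_\sigma)=O\big(d\,\epsilon^{-2/\theta'}\log^3(2/\epsilon)\big).
$$
Letting $\theta'\uparrow\theta$ shows that every $p>2/\theta$ is admissible. ∎
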